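\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{pgfplots}
\pgfplotsset{compat=1.16}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\ipm}{\mathsf d}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\title{Can a single loss be optimal at every smoothness?}
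\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical risk minimization with one fixed loss, the kernel score of $\norm{x-y}^{-1/3}$, learns smooth distributions at the exact minimax rate. We prove this for densities of any Sobolev smoothness in any dimension, and for distributions on unknown manifolds of dimension at least three. No continuous kernel has the same property.
\end{abstract}

\section{Introduction}

This paper identifies a loss function under which plain empirical risk minimization (ERM) learns smooth distributions at the minimax rate. The loss has a closed form and does not depend on the sample size, the smoothness, or the dimension. The data are not smoothed, and the model is neither discretized nor penalized.

The standard losses come with no such guarantee. Maximum likelihood can be suboptimal once the model is too rough to be Donsker \citep{birge1993}, and it is undefined when the candidates live on different manifolds. Generative models are often trained instead by minimizing a weak discrepancy to the data, such as the energy distance. For densities of smoothness $\beta$ on $\R^d$, \citet{gerber2023} prove that the energy distance of order $\alpha\in(0,2)$ gives the rate $n^{-\beta/(2\beta+d+\alpha)}$ in total variation, whereas the optimal rate is $n^{-\beta/(2\beta+d)}$. Guarantees within logarithmic factors of the optimum are available for discrepancies chosen according to $n$, $\beta$ or $d$. As far as we know, it has remained open whether any fixed loss attains the optimal rate at every smoothness. We answer this question in the affirmative.

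Let $X_1,\ldots,X_n$ be independent draws from a distribution $P$ on $\R^D$, and let the model $\cF$ be a set of distributions. The kernel score \citep{gneiting2007} of a symmetric kernel $K$, and its empirical risk, are
\begin{align}
\label{eq:loss}
\ell(Q,x)=\iint K(y,y')\,dQ(y)\,dQ(y')-2\int K(x,y)\,dQ(y),\qquad R_n(Q)=\frac1n\sum_{i=1}^n\ell(Q,X_i).
\end{align}
The excess risk of $Q$ is $\cE(Q-P)$, where $\cE(\sigma)=\iint K\,d\sigma\,d\sigma$. If $K$ is continuous and positive semidefinite, minimizing $R_n$ amounts to minimizing the maximum mean discrepancy (MMD) between $Q$ and the empirical measure \citep{gretton2012}. The energy distance corresponds to $K(x,y)=-\norm{x-y}^\alpha$ \citep{szekely2013}. We take instead the singular Riesz kernel
\begin{align}
\label{eq:kernel}
K(x,y)=\norm{x-y}^{-a},\qquad 0<a<D.
\end{align}
The MMD to the empirical measure is now infinite. However, the infinite term does not involve $Q$, and $R_n$ is finite on the models we consider.

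Let $Q_n$ minimize $R_n$ over $\cF$, with $a=1/3$. Suppose that $\cF$ contains $P$ and that its members are uniformly $\beta$-smooth, in the sense defined in Section~\ref{sec:main}. We prove that
\begin{align*}
\E\,\mathrm{TV}(Q_n,P)\le Cn^{-\frac{\beta}{2\beta+d}}
\qquad\text{and}\qquad
\E\,W_1(Q_n,P)\le Cn^{-\frac{\beta+1}{2\beta+d}}.
\end{align*}
The first bound is for densities on $\R^d$. The second, in the Wasserstein distance, is for distributions on unknown manifolds of dimension $d\ge3$. Both rates are minimax optimal, both hold for every $\beta>0$, and $C$ does not depend on $\cF$.

The singularity is essential. A continuous kernel puts so little weight on fine scales that ERM may accept a large error there in exchange for a slightly better fit to coarse-scale noise. A kernel that is too singular lets ERM fit the individual observations. We prove that both failures occur.

\paragraph{Prior work}
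Estimators built on a net of the model, such as that of \citet{yatracos1985}, attain the minimax rate when the mesh is tuned to $n$. So do adversarial estimators applied to a suitably smoothed empirical measure \citep{singh2018,liang2021}. Without such smoothing, \citet{belomestny2021} and \citet{sal2024} obtain optimal rates up to logarithms, with discriminators adapted to the problem. The work closest to ours is \citep{gerber2023}, whose bound also comes within logarithms of the optimum if $\alpha$ tends to zero with $n$. Theorem~\ref{thm:density} removes both the logarithms and the dependence of the loss on $n$.

For distributions on an unknown manifold, \citet{tang2023} determine the minimax rates in H\"older integral probability metrics up to logarithms. \citet{divol2022} attains the exact Wasserstein rate for $d\ge3$ with a tuned kernel estimator, under stronger smoothness assumptions on the manifold. \citet{sal2024} and \citet{stephanovitch2024} treat a $\beta$-smooth density on a $(\beta+1)$-smooth manifold, as we do, and lose logarithmic factors. Theorem~\ref{thm:manifold} has no such factors.

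The idea of converting a bound in a weak metric into one in a strong metric by an interpolation inequality is central to \citep{gerber2023,sal2024,stephanovitch2024}, and we use it too. Measuring the fit to data in a weak norm goes back at least to \citet{nemirovski1985}. Generative models trained by MMD were introduced by \citet{dziugaite2015} and \citet{li2015}, and their parametric theory is developed in \citep{briol2019}. Coulomb-type kernels were proposed by \citet{unterthiner2018} for their optimization properties.

\section{Main Results}
\label{sec:main}

We write $\hat\sigma(\omega)=\int e^{-i\inner{\omega,x}}d\sigma(x)$ for the Fourier transform and $B(x,r)$ for the open Euclidean ball. For $s>0$, let $m$ be the largest integer strictly below $s$. The norm $\norm{u}_{C^s}$ is the largest supremum norm of a partial derivative of order at most $m$, plus the largest $(s-m)$-H\"older constant of one of order $m$. In particular, $C^1$ denotes bounded Lipschitz functions.

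\begin{definition}
\label{def:classes}
Let $\beta>0$ and $L\ge1$. We consider two classes of distributions on the unit ball of $\R^D$.
\begin{itemize}
\item For $d=D$, the class $\cS_d(\beta,L)$ consists of the distributions with a density $p$ such that
$$\int(1+\norm{\omega}^2)^\beta|\hat p(\omega)|^2\,d\omega\le L^2.$$
\item For $d<D$, the class $\cM_d(\beta,L)$ consists of the distributions $\mu$ with the following property. For each $x\in\supp\mu$ there are orthonormal coordinates $(y,z)\in\R^d\times\R^{D-d}$ centered at $x$ in which $\mu$ agrees on $B(x,1/L)$ with the image of $\rho(y)\,dy$ under $y\mapsto(y,\xi(y))$. Here $\xi$ and $\rho$ are defined on $\{\norm{y}<1/L\}$ and satisfy
$$\xi(0)=0,\qquad\nabla\xi(0)=0,\qquad\norm{\xi}_{C^{\beta+1}}\le L,\qquad\norm{\rho}_{C^\beta}\le L,\qquad\rho\ge1/L.$$
\end{itemize}
\end{definition}

Different members of $\cM_d(\beta,L)$ may have different supports. For instance, let $g$ be a bi-Lipschitz $C^{\beta+1}$ generator from the $d$-dimensional torus into the unit ball, and let $U$ be uniform on the torus. The law of $g(U)$ belongs to $\cM_d(\beta,L)$, with $L$ determined by the bounds on $g$.

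Let $\cC$ be one of the two classes. Our assumptions are as follows.
\begin{itemize}
\item[(A1)] $P\in\cC$ and $\cF\subseteq\cC$.
\item[(A2)] $\inf_{Q\in\cF}\cE(Q-P)\le1/n$.
\end{itemize}
Assumption (A2) holds whenever $P\in\cF$. The model may depend on $n$ and need not be convex. The estimator is any measurable choice of $Q_n\in\cF$ with
\begin{align}
\label{eq:erm}
R_n(Q_n)\le\inf_{Q\in\cF}R_n(Q)+1/n.
\end{align}
On manifolds we measure the error by
$$\ipm_\gamma(Q,P)=\sup\Big\{\int u\,d(Q-P):\ \norm{u}_{C^\gamma(\R^D)}\le1\Big\}.$$
For distributions on the unit ball, $\ipm_1\le W_1\le2\ipm_1$.

\begin{theorem}
\label{thm:density}
Let $\cC=\cS_d(\beta,L)$ and $0<a<\min\{d,\,d/2+\beta\}$. Under (A1) and (A2), the density $q_n$ of the estimator \eqref{eq:erm} with kernel \eqref{eq:kernel} satisfies
$$\E\norm{q_n-p}_2^2\le Cn^{-\frac{2\beta}{2\beta+d}},$$
where $p$ is the density of $P$ and $C$ depends only on $a,d,\beta,L$.
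\end{theorem}

\begin{theorem}
\label{thm:manifold}
Let $\cC=\cM_d(\beta,L)$ with $d\ge3$, and let $0<a<d/2-1$ and $1\le\gamma<(d-a)/2$. Under (A1) and (A2), the estimator \eqref{eq:erm} with kernel \eqref{eq:kernel} satisfies
$$\E\,\ipm_\gamma(Q_n,P)^2\le Cn^{-\frac{2(\beta+\gamma)}{2\beta+d}},$$
where $C$ depends only on $a,d,D,\beta,\gamma,L$.
\end{theorem}

The values $a=1/3$ and $\gamma=1$ are always allowed, and they give the bounds stated in the introduction. For large enough $L$, the rates match the known minimax lower bounds. See \citep{ibragimov1983,tsybakov2009} for densities and \citep{tang2023} for manifolds.

Global minimization of $R_n$ may be out of reach in practice, so it is useful to have a criterion that can be checked on the training data. \citet{gerber2023} give such a stopping rule for the energy distance. For the kernel \eqref{eq:kernel} and $n\ge2$, say that $Q$ \emph{passes} if
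\begin{align}
\label{eq:pass}
U_n(Q):=R_n(Q)+\frac1{n(n-1)}\sum_{i\ne j}K(X_i,X_j)\le\frac{\log n}n.
\end{align}

\begin{corollary}
\label{cor:pass}
Let $\cC$ and the parameters be as in Theorem~\ref{thm:density} with $a<d/2$, or as in Theorem~\ref{thm:manifold}, and let $P\in\cC$. Then $P$ passes with probability at least $1-C/\log^2n$. Moreover, the squared errors of all passing $Q\in\cC$ are bounded by one random variable whose expectation obeys the bound of the respective theorem.
\end{corollary}

The threshold in \eqref{eq:pass} does not involve $\beta$, and the classes decrease in $\beta$, up to a constant factor in $L$. Given a finite list of smoothness levels, one may therefore return a passing distribution from the smoothest class that contains one. On the event that $P$ passes, this rule attains the rate of the smoothest listed class containing $P$.

Our last result shows that Theorem~\ref{thm:density} fails on either side of the stated range of $a$. A kernel is called characteristic if $\cE(Q-P)>0$ whenever $Q\ne P$.

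\begin{theorem}
\label{thm:lower}
Let $\beta>0$ and let $L$ be large enough in terms of $\beta$ and $d$. In each case below there are a distribution $P$ and finite models with $P\in\cF_n\subseteq\cS_d(\beta,L)$ such that every exact minimizer $q_n$ of $R_n$ over $\cF_n$ satisfies the stated bound.
\begin{itemize}
\item[(i)] If $K$ is continuous, positive semidefinite and characteristic on the closed unit ball, then
$$n^{\frac\beta{2\beta+d}}\,\E\norm{q_n-p}_1\to\infty.$$
If $K(x,y)=-\norm{x-y}^\alpha$ with $\alpha\in(0,2)$, then $\E\norm{q_n-p}_1\ge cn^{-\frac\beta{2\beta+d+\alpha}}$ for all large $n$.
\item[(ii)] If $K$ is the kernel \eqref{eq:kernel} with $d/2+\beta<a<d$, then for all large $n$,
$$\E\norm{q_n-p}_1\ge cn^{-\tau},\qquad\text{where}\quad\tau=\frac{\beta(\beta+d-a)}{d(2\beta+d-a)}<\frac\beta{2\beta+d}.$$
\end{itemize}
Here $c>0$ does not depend on $n$.
\end{theorem}

\section{Visualization}

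Figure~\ref{fig:exponent} displays Theorems~\ref{thm:density} and~\ref{thm:lower} for a class outside the Donsker regime. Negative values $a=-\alpha$ stand for the energy distances. On that side, our lower bound has the same exponent as the upper bound of \citet{gerber2023}. As $a\to d$, the rescaled kernel approaches a point mass and the loss approaches least squares. The exponent $\tau$ then tends to $\beta/(2d)$, the value familiar from \citep{birge1993}. Between these two regimes the rate is optimal and does not depend on $a$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\begin{axis}[width=.75\textwidth,height=5.4cm,xmin=-2,xmax=4,ymin=0.055,ymax=0.112,
xlabel={$a$},ylabel={exponent of $1/n$},xtick={-2,0,2.5,4},
ytick={0.0625,0.1},yticklabels={$\frac{\beta}{2d}$,$\frac{\beta}{2\beta+d}$},scaled y ticks=false]
\addplot[thick,dashed,domain=-2:0]{0.5/(5-x)};
\addplot[very thick,blue,domain=0:2.5]{0.1};
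\addplot[thick,dashed,domain=2.5:4]{0.5*(4.5-x)/(4*(5-x))};
\node at (axis cs:1.25,0.105){\small minimax rate};
\node at (axis cs:-0.8,0.068){\small energy distances};
\node at (axis cs:2.8,0.068){\small too singular};
\end{axis}
\end{tikzpicture}
\caption{Rate of ERM in total variation, in the worst case over models, for $d=4$ and $\beta=1/2$. The solid segment is attained by Theorem~\ref{thm:density}. The dashed curves cannot be exceeded, by Theorem~\ref{thm:lower}.}
\label{fig:exponent}
\end{figure}

\section{Proofs}

Until Section~\ref{sec:lower}, $K$ is the kernel \eqref{eq:kernel}, and the parameters are those of Theorem~\ref{thm:density} or~\ref{thm:manifold}. Positive constants $c,C$ depend only on these parameters and may change between occurrences. Put
$$h=n^{-\frac1{2\beta+d}},\qquad\text{so that}\qquad h^{2\beta+d}=1/n.$$
The errors are bounded on $\cC$, so we may assume that $h$ is smaller than any fixed constant.

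Definition~\ref{def:classes} implies that every $\mu\in\cM_d(\beta,L)$ satisfies, for $0<r\le1$,
\begin{align}
\label{eq:mass}
\mu(B(x,r))\le Cr^d\quad\text{for all }x,\qquad\mu(B(x,r))\ge cr^d\quad\text{for }x\in\supp\mu.
\end{align}

We use the Fourier form of the Riesz energy. The identity $\norm{u}^{-a}=c\int_0^\infty e^{-\norm{u}^2/t^2}t^{-a-1}dt$ shows that $K$ is an increasing limit of Schwartz kernels whose Fourier transforms are nonnegative and increase to a multiple of $\norm{\omega}^{a-D}$. Hence, for finite signed measures with $\iint K\,d|\sigma|\,d|\sigma'|<\infty$,
\begin{align}
\label{eq:fourier}
\inner{\sigma,\sigma'}_K:=\iint K\,d\sigma\,d\sigma'=c\int\hat\sigma(\omega)\overline{\hat\sigma'(\omega)}\norm{\omega}^{a-D}d\omega,
\end{align}
provided that $\sigma=\sigma'$ or that the right side converges absolutely.

The potential $x\mapsto\int K(x,y)\,dQ(y)$ is bounded for every $Q\in\cC$. On manifolds this follows from \eqref{eq:mass} and $a<d$. For densities, the same approximation bounds the potential by $C\int|\hat q(\omega)|\norm{\omega}^{a-d}d\omega$. This is finite by $|\hat q|\le1$ and the Cauchy--Schwarz inequality, since $0<a<d/2+\beta$.

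Let $P_n$ be the empirical measure, and set $\zeta=P_n-P$ and $\sigma=Q-P$. Expanding \eqref{eq:loss} gives
\begin{align}
\label{eq:basic}
R_n(Q)-R_n(P)=\cE(\sigma)-2\inner{\sigma,\zeta}_K.
\end{align}
Since $\zeta$ has infinite energy, we treat the last term one scale at a time. Define
$$[\sigma]_r^2=r^D\int_{1/2\le r\norm{\omega}\le1}|\hat\sigma(\omega)|^2\,d\omega.$$
By \eqref{eq:fourier}, Fubini's theorem and the Cauchy--Schwarz inequality,
\begin{align}
\label{eq:scales}
\cE(\sigma)=c\int_0^\infty[\sigma]_r^2\,\frac{dr}{r^{a+1}},\qquad
|\inner{\sigma,\zeta}_K|\le C\int_0^\infty[\sigma]_r[\zeta]_r\,\frac{dr}{r^{a+1}}.
\end{align}

\subsection{Bounding the Stochastic Term}

The first lemma controls the noise whenever $[\sigma]_r$ decays fast enough below the scale $h$.

\begin{lemma}
\label{lem:noise}
Suppose that, for some $\kappa>a$, all $Q\in\cC$ and all $0<r\le h$,
\begin{align}
\label{eq:decay}
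[Q-P]_r^2\le C\,(r/h)^{2\kappa}\big(h^a\cE(Q-P)+1/n\big).
\end{align}
Then there is a random variable $Z\ge0$ with $\E Z\le Ch^{-a}/n$ such that, almost surely,
$$\big|R_n(Q)-R_n(P)-\cE(Q-P)\big|\le\tfrac12\cE(Q-P)+Z\qquad\text{for all }Q\in\cC.$$
\end{lemma}

\begin{proof}
We have $\E|\hat\zeta(\omega)|^2\le1/n$ for every $\omega$, and therefore $\E[\zeta]_r^2\le C/n$ for every $r$. Set
$$Z_1=\Big(\int_h^\infty[\zeta]_r^2\,\frac{dr}{r^{a+1}}\Big)^{1/2},\qquad
Z_2=h^{a/2}\int_0^h(r/h)^\kappa[\zeta]_r\,\frac{dr}{r^{a+1}}.$$
Because $a>0$, we get $\E Z_1^2\le Ch^{-a}/n$. Because $a<\kappa$, Minkowski's integral inequality gives
$$(\E Z_2^2)^{1/2}\le Ch^{a/2}n^{-1/2}\int_0^h(r/h)^\kappa\frac{dr}{r^{a+1}}\le Ch^{-a/2}n^{-1/2}.$$
Split the second integral in \eqref{eq:scales} at $r=h$. Applying the Cauchy--Schwarz inequality above $h$ and \eqref{eq:decay} below $h$, we obtain
$$2|\inner{\sigma,\zeta}_K|\le C\big(\cE(\sigma)+h^{-a}/n\big)^{1/2}(Z_1+Z_2)\le\tfrac12\cE(\sigma)+Z,$$
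where $Z=h^{-a}/n+C(Z_1+Z_2)^2$ does not depend on $Q$. The claim follows from \eqref{eq:basic}.
\end{proof}

\subsection{Bounding the Fine Scales on Manifolds}

For Sobolev densities, \eqref{eq:decay} will be immediate. On manifolds it takes more work, because two nearby measures can be mutually singular. We show that their difference below the scale $h$ is controlled by their difference at that scale, up to a Taylor remainder.

Fix $\mu,\nu\in\cM_d(\beta,L)$ and put $\sigma=\nu-\mu$. Let $N_r$ be the closed $r$-neighborhood of $\supp\mu\cup\supp\nu$. Call $\psi\in C_c^\infty(B(x,5t))$ a \emph{test function at $(x,t)$} if $|\partial^k\psi|\le t^{-|k|}$ for all multi-indices with $|k|\le D$. The local discrepancy is
$$\delta(x,t)=t^{-d}\sup\Big\{\Big|\int\psi\,d\sigma\Big|:\ \psi\text{ is a test function at }(x,t)\Big\}.$$
It is lower semicontinuous in $x$, and hence measurable.

\begin{lemma}
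\label{lem:average}
For $0<r\le t\le1$,
$$\vol(N_r)\le Cr^{D-d}\qquad\text{and}\qquad\int_{N_r}\delta(x,t)^2\,dx\le Cr^{D-d}\,t^{a-d}\,\cE(\sigma).$$
\end{lemma}

\begin{proof}
By \eqref{eq:mass}, $(\mu+\nu)(B(x,2r))\ge cr^d$ for $x\in N_r$. Integrating over $x\in N_r$ and using Fubini's theorem gives the first bound. Integrating over $N_r\cap I$, where $I$ is a cube of side $t$, and using the upper bound in \eqref{eq:mass} gives
\begin{align}
\label{eq:volume}
\vol(N_r\cap I)\le Cr^{D-d}t^d.
\end{align}

Tile $\R^D$ by a grid of such cubes. For each $I$, choose $x_I\in I$ and a test function $\psi_I$ at $(x_I,t)$, and set $c_I=\int\psi_I\,d\sigma$. Only finitely many $c_I$ are nonzero. The grid splits into $11^D$ families, within each of which the $\psi_I$ have disjoint supports. Let $\psi=\sum c_I\psi_I$, with the sum over one family. From $\norm{\omega}^{D-a}\le t^{a-D}(1+(t\norm{\omega})^{2D})$ and Plancherel's identity,
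$$\int|\hat\psi(\omega)|^2\norm{\omega}^{D-a}d\omega\le Ct^{a-D}\sum_{|k|\le D}t^{2|k|}\|\partial^k\psi\|_2^2\le Ct^a\sum c_I^2.$$
By \eqref{eq:fourier} and the Cauchy--Schwarz inequality,
$$\sum c_I^2=\int\psi\,d\sigma\le C\Big(t^a\,\cE(\sigma)\sum c_I^2\Big)^{1/2}.$$
Summing over the families and taking the supremum over all choices, we find
$$\sum_I\sup_{x\in I}\delta(x,t)^2\le Ct^{a-2d}\,\cE(\sigma).$$
Together with \eqref{eq:volume}, this proves the second bound.
\end{proof}

\begin{lemma}
\label{lem:local}
Let $0<r\le h$. If $\varphi$ is $(1/r)$-Lipschitz and vanishes outside $B(x,r)$, then
$$\Big|\int\varphi\,d\sigma\Big|\le Cr^{d-1}h\,\big(\delta(x,h)+h^\beta\big).$$
\end{lemma}

\begin{proof}
Write $\delta=\delta(x,h)$. Since $|\varphi|\le1$, the left side is at most $Cr^d\le Cr^{d-1}h$. We may thus assume that $\delta$ is below a small constant $c_0$. If $B(x,r)$ meets neither support, there is nothing to prove. By symmetry, suppose that it contains a point $x_0\in\supp\mu$. We work in the coordinates $(y,z)$ of $\mu$ at $x_0$, with the functions $\xi_\mu,\rho_\mu$ of Definition~\ref{def:classes}. Note that $B(x_0,4h)\subseteq B(x,5h)$.

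\emph{Step 1: $\nu$ is a graph over the same plane.}
Every point of $B(x_0,3h)$ in the support of one measure lies within $h/8$ of the support of the other. Otherwise, a nonnegative smooth bump of radius $h/8$ around that point would show, by \eqref{eq:mass}, that $\delta\ge c$. We exclude this by the choice of $c_0$. In particular, there is $x_1=(y_1,z_1)\in\supp\nu$ with $\norm{x_1-x_0}\le h/8$.

The gradient of $\xi_\mu$ vanishes at the origin and is H\"older continuous. For small $h$, the points of $\supp\mu\cap B(x_0,4h)$ therefore have $\norm{z}\le h/8$. Consequently, the points of $\supp\nu\cap B(x_0,3h)$ have $\norm{z}\le h/4$.

Let $v=(v_y,v_z)$ be a unit tangent vector of $\supp\nu$ at $x_1$. The same flatness bound for $\nu$ shows that $x_1+hv$ is within $h/8$ of a point of $\supp\nu$, and that point lies in $B(x_0,3h)$. Hence $h\norm{v_z}\le h/4+h/8+\norm{z_1}\le h/2$. It follows that the tangent plane at $x_1$ is the graph over the $y$-plane of an affine map of slope at most $1/\sqrt3$.

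Compose the parametrization of $\nu$ at $x_1$ with the projection onto the $y$-plane. This map has bounded $C^{\beta+1}$ norm, and the singular values of its derivative at the origin lie in $[\sqrt3/2,1]$. By the inverse function theorem, it has an inverse of bounded $C^{\beta+1}$ norm on a ball of constant radius around $y_1$. We conclude by a change of variables that, on a ball of constant radius around $x_0$, the measure $\nu$ is the image of $\rho_\nu(y)\,dy$ under $y\mapsto(y,\xi_\nu(y))$, where
$$\norm{\xi_\nu}_{C^{\beta+1}}\le C,\qquad\norm{\rho_\nu}_{C^\beta}\le C,\qquad\rho_\nu\ge c.$$
Let $V=\{\norm{y}\le2h\}$, and let $\norm{\cdot}_V$ be the supremum norm on $V$. For small $h$, the slope of $\xi_\nu$ on $V$ is at most $2/3$. Hence both $\norm{\xi_\mu}_V$ and $\norm{\xi_\nu}_V$ are at most $2h$.

\emph{Step 2: the densities and the graphs are uniformly close.}
Fix a smooth function $b\ge0$ on $\R^d$, not identically zero and supported in the unit ball. Fix also a smooth function $\chi$ on $\R^{D-d}$ that equals one for $\norm{z}\le2$ and zero for $\norm{z}\ge3$. Let $\mathcal T$ be the set of polynomials $T$ in $y$ of degree at most $\lceil\beta\rceil$ with $\norm{T}_V=1$. By rescaling and the equivalence of norms in finite dimension, every $T\in\mathcal T$ satisfies
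$$\|\partial^kT\|_V\le Ch^{-|k|},\qquad\int T(y)^2\,b(y/h)\,dy\ge ch^d.$$
Suppose that $\norm{u-T_u}_V\le Ch^\beta$ for a polynomial $T_u$ of degree at most $\lceil\beta\rceil$, and that $c\le w\le C$ on $V$. Then
\begin{align}
\label{eq:poly}
\norm{u}_V\le Ch^\beta+C\sup_{T\in\mathcal T}h^{-d}\Big|\int u(y)\,T(y)\,b(y/h)\,w(y)\,dy\Big|.
\end{align}
This is clear if $T_u=0$. Otherwise, the choice $T=T_u/\norm{T_u}_V$ makes the normalized integral at least $c\norm{T_u}_V-Ch^\beta$.

For $T\in\mathcal T$, put $\psi_T(y,z)=T(y)b(y/h)\chi(z/h)$. Up to a constant factor, this is a test function at $(x,h)$. The factor $\chi$ equals one on both graphs over $V$, so
$$\int\psi_T\,d\sigma=\int(\rho_\nu-\rho_\mu)(y)\,T(y)\,b(y/h)\,dy.$$
By Taylor's theorem, \eqref{eq:poly} applies to $u=\rho_\nu-\rho_\mu$ and $w=1$. It yields
\begin{align}
\label{eq:rho}
\norm{\rho_\nu-\rho_\mu}_V\le C(\delta+h^\beta).
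\end{align}

Next, let $\Xi$ be the Taylor polynomial of $\xi_\mu$ of degree $\lceil\beta\rceil$ at the origin. Then $\norm{\xi_\mu-\Xi}_V\le Ch^{\beta+1}$ and $\norm{\Xi}_V\le Ch$. For each coordinate $j$, the function $h^{-1}(z_j-\Xi_j(y))\psi_T(y,z)$ is again a test function at $(x,h)$, up to a constant factor. Its $\mu$-integral is at most $Ch^{d+\beta}$ in absolute value. Its $\nu$-integral is therefore bounded as follows:
$$\Big|\int\frac{\xi_{\nu,j}(y)-\Xi_j(y)}h\,T(y)\,b(y/h)\,\rho_\nu(y)\,dy\Big|\le Ch^d(\delta+h^\beta).$$
Applying \eqref{eq:poly} to $u=(\xi_{\nu,j}-\Xi_j)/h$ and $w=\rho_\nu$, we obtain
\begin{align}
\label{eq:xi}
\norm{\xi_\nu-\xi_\mu}_V\le Ch(\delta+h^\beta).
\end{align}

\emph{Step 3: conclusion.} We have
$$\int\varphi\,d\sigma=\int\big[\varphi(y,\xi_\nu(y))\rho_\nu(y)-\varphi(y,\xi_\mu(y))\rho_\mu(y)\big]\,dy.$$
The integrand vanishes outside a ball of radius $r$ contained in $V$. By \eqref{eq:rho} and \eqref{eq:xi}, it is at most $C(h/r)(\delta+h^\beta)$ in absolute value.
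\end{proof}

The two lemmas give both the decay condition \eqref{eq:decay} and an interpolation inequality without logarithms.

\begin{lemma}
\label{lem:compare}
Let $A^2=h^{a-d}\cE(\sigma)+h^{2\beta}$. For $0<r\le h$ and $1\le\gamma<(d-a)/2$,
$$[\sigma]_r^2\le C\,(r/h)^{d-2}h^dA^2\qquad\text{and}\qquad\ipm_\gamma(\mu,\nu)\le Ch^\gamma A.$$
\end{lemma}

\begin{proof}
Let $\theta\ge0$ be a smooth even function with integral one, supported in the unit ball of $\R^D$, and put $\theta_r(x)=\theta(x/r)$. Then $\hat\theta_r(\omega)\ge r^D\cos1$ for $r\norm{\omega}\le1$. The function $\theta_r*\sigma$ vanishes outside $N_r$. Plancherel's identity, Lemma~\ref{lem:local} and Lemma~\ref{lem:average} give
$$[\sigma]_r^2\le Cr^{-D}\int_{N_r}(\theta_r*\sigma)^2\,dx\le Cr^{-D}r^{2d-2}h^2\int_{N_r}\big(\delta(x,h)^2+h^{2\beta}\big)dx\le Cr^{d-2}h^2A^2.$$
This is the first claim.

For the second, let $\norm{u}_{C^\gamma}\le1$. Let $u_t$ be the mollification of $u$ at scale $t$ by a smooth, compactly supported kernel that reproduces polynomials of degree $D$. Set $t_j=2^jh$, and choose $J$ with $1/2<t_J\le1$. Then
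$$u=(u-u_h)+\sum_{j=0}^Jv_j,\qquad v_j=u_{t_j}-u_{t_{j+1}}\ \text{ for }j<J,\qquad v_J=u_{t_J}.$$
By Taylor's theorem, $|\partial^kv_j|\le Ct_j^{\gamma-|k|}$ for $|k|\le D$. Likewise, $u-u_h$ is bounded by $Ch^\gamma$ and is $Ch^{\gamma-1}$-Lipschitz.

For any bounded $v$ and any $t>0$,
\begin{align}
\label{eq:partition}
\int v\,d\sigma=t^{-D}\int_{N_t}\Big(\int v(x')\,\theta_t(x'-x)\,d\sigma(x')\Big)dx.
\end{align}
If $v=v_j$ and $t=t_j$, the inner integral is at most $Ct^{\gamma+d}\delta(x,t)$ in absolute value, by the definition of $\delta$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:average} with $r=t$ give
$$\Big|\int v_j\,d\sigma\Big|\le Ct_j^{\gamma-(d-a)/2}\,\cE(\sigma)^{1/2}.$$
The exponent is negative, so the sum over $j$ is at most a constant times its first term, and hence at most $Ch^\gamma A$. If $v=u-u_h$ and $t=h$, Lemma~\ref{lem:local} bounds the inner integral in \eqref{eq:partition} by $Ch^{\gamma+d}(\delta(x,h)+h^\beta)$. The same computation then gives $|\int(u-u_h)\,d\sigma|\le Ch^\gamma A$.
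\end{proof}

\subsection{Proofs of Theorems~\ref{thm:density} and~\ref{thm:manifold} and Corollary~\ref{cor:pass}}

We first verify \eqref{eq:decay}. For $P,Q\in\cS_d(\beta,L)$, the Sobolev bound gives
$$[Q-P]_r^2\le Cr^{2\beta+d}=C(r/h)^{2\beta+d}/n,$$
so \eqref{eq:decay} holds with $\kappa=d/2+\beta>a$. For $P,Q\in\cM_d(\beta,L)$, Lemma~\ref{lem:compare} gives \eqref{eq:decay} with $\kappa=d/2-1>a$, since $h^dA^2=h^a\cE(Q-P)+1/n$.

In both cases, Lemma~\ref{lem:noise}, \eqref{eq:erm} and (A2) imply
$$\tfrac12\cE(Q_n-P)-Z\le R_n(Q_n)-R_n(P)\le\tfrac32\inf_{Q\in\cF}\cE(Q-P)+Z+\frac1n\le Z+\frac5{2n}.$$
Taking expectations,
\begin{align}
\label{eq:energy}
\E\big[h^{a-d}\cE(Q_n-P)\big]\le\frac C{nh^d}=Ch^{2\beta}.
\end{align}
Theorem~\ref{thm:manifold} follows from \eqref{eq:energy} and the second bound of Lemma~\ref{lem:compare}. For densities, splitting Plancherel's integral at $\norm{\omega}=1/h$ gives
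\begin{align}
\label{eq:l2}
\norm{q-p}_2^2\le C\big(h^{a-d}\cE(Q-P)+h^{2\beta}\big),
\end{align}
and Theorem~\ref{thm:density} follows from \eqref{eq:energy} as well.

For the corollary, note that $U_n(P)$ is the degenerate U-statistic of the doubly centered kernel $K$. Hence
$$\E\,U_n(P)^2\le\frac{2\,\E K(X_1,X_2)^2}{n(n-1)}.$$
As in the variance bound of \citet{belkin2019} for singular kernel smoothers, the kernel is square integrable because $a<d/2$. On manifolds this follows from \eqref{eq:mass}. For densities, Young's inequality gives $\E K(X_1,X_2)^2\le1+\norm{p}_2^2\int_{\norm{u}\le1}\norm{u}^{-2a}du\le C$. Chebyshev's inequality now shows that $P$ passes with the stated probability.

Finally, $U_n(Q)-U_n(P)=R_n(Q)-R_n(P)$. By Lemma~\ref{lem:noise}, every passing $Q\in\cC$ satisfies
$$\cE(Q-P)\le2\Big(\frac{\log n}n+|U_n(P)|+Z\Big).$$
The right side does not depend on $Q$, and its expectation is at most $Ch^{-a}/n$. It remains to apply \eqref{eq:l2} or Lemma~\ref{lem:compare}. \qed

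\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

Constants may now depend on the kernel, and we identify a function with the signed measure of which it is the density. Let $P$ have a smooth density $p$, supported in the unit ball and equal to a positive constant on a cube $I_0$. Take $L$ at least twice the Sobolev norm of $p$. Let $b=\Delta^db_0$, where $\Delta$ is the Laplacian and $b_0\in C_c^\infty((0,1)^d)$ is nonzero. Then $b\ne0$ and $\int b=0$.

Call $r\le1$ \emph{admissible} if it is the side of a dyadic subcube of $I_0$. For such $r$, let $x_i+[0,r]^d$ be the subcubes. For signs $\varepsilon_i=\pm1$, define
$$w_{r,\varepsilon}(x)=r^\beta\sum_i\varepsilon_i\,b\Big(\frac{x-x_i}r\Big).$$
The summands have disjoint supports. Thus $\norm{w_{r,\varepsilon}}_1=cr^\beta$, and the Sobolev norm of $w_{r,\varepsilon}$ of a fixed integer order $m$ is at most $Cr^{\beta-m}$. By interpolation, its norm of order $\beta$ is bounded. After multiplying $b_0$ by a small constant, all the functions in the models below are densities in $\cS_d(\beta,L)$ for large $n$.

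\emph{Part (i).} Write $K(x,y)=\inner{\Phi(x),\Phi(y)}$ for a continuous map $\Phi$ into a Hilbert space. Let $m(r)$ be the largest value of $\norm{\Phi(x)-\Phi(y)}$ over $x,y\in I_0$ with $\norm{x-y}\le\sqrt d\,r$. Then $m(r)\to0$ as $r\to0$. For independent uniform signs, since $\int b=0$,
$$\E_\varepsilon\,\cE(w_{r,\varepsilon})=r^{2\beta}\sum_i\Big\|\int b\Big(\frac{x-x_i}r\Big)\big(\Phi(x)-\Phi(x_i)\big)dx\Big\|^2\le C_1r^{2\beta+d}m(r)^2.$$
Let $r_n$ be the largest admissible $r$ for which the right side is at most $1/n$. Then $r_n/h\to\infty$, and some choice of signs gives a function $w=w_{r_n,\varepsilon}$ with $\cE(w)\le1/n$.

Fix a smooth $u\ne0$ with integral zero, supported in $I_0$, and take
$$\cF_n=\{p,\ \ p+n^{-1/2}u+w,\ \ p+n^{-1/2}u-w\}.$$
For one of the two signs, $\inner{\pm w,\zeta}_K\ge0$. By \eqref{eq:basic}, the corresponding density $q$ satisfies
$$n\big(R_n(q)-R_n(p)\big)\le\big(\cE(u)^{1/2}+1\big)^2-2\sqrt n\int g\,d\zeta,\qquad g(x)=\int K(x,y)u(y)\,dy.$$
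The continuous function $g$ is not constant on $I_0$, because $\int gu=\cE(u)>0$. By the central limit theorem, the right side is negative with probability bounded away from zero. On that event $q_n\ne p$, so
$$\norm{q_n-p}_1\ge cr_n^\beta-Cn^{-1/2}\ge cr_n^\beta/2.$$
This proves the first claim.

Replacing $-\norm{x-y}^\alpha$ by $\norm{x}^\alpha+\norm{y}^\alpha-\norm{x-y}^\alpha$ changes the loss by a term free of $Q$. The latter kernel is positive semidefinite and characteristic \citep{szekely2013}, and it has $m(r)^2\le Cr^\alpha$. Hence $r_n\ge cn^{-1/(2\beta+d+\alpha)}$, which proves the second claim.

\emph{Part (ii).} For every admissible $r$ and all signs,
\begin{align}
\label{eq:bump}
\cE(w_{r,\varepsilon})\le Cr^{2\beta+d-a}.
\end{align}
To see this, split \eqref{eq:fourier} at $\norm{\omega}=1/r$. At high frequencies, use $\norm{\omega}^{a-d}\le r^{d-a}$ and $\norm{w_{r,\varepsilon}}_2\le Cr^\beta$. At low frequencies, use $|\hat w_{r,\varepsilon}(\omega)|=r^\beta(r\norm{\omega})^{2d}|\hat v(\omega)|$, where $v=\sum_i\varepsilon_ib_0((\cdot-x_i)/r)$ has bounded $L_2$ norm.

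Take an admissible $r\asymp n^{-1/d}$, and let $G(x)=\int K(x,y)b(y)\,dy$. The function $G$ is bounded, and integration by parts gives $|G(x)|\le C(1+\norm{x})^{-a-2d}$. It does not vanish on all of $(0,1)^d$, since $\int bG=\cE(b)>0$. By scaling,
$$\max_\varepsilon\inner{w_{r,\varepsilon},\zeta}_K=r^{\beta+d-a}\,\frac1n\sum_i|S_i|,\qquad S_i=n\int G\Big(\frac{x-x_i}r\Big)d\zeta(x).$$
The variable $G((X_1-x_i)/r)$ has second moment of order $r^d\asymp1/n$, and its first and fourth absolute moments are at most $Cr^d$. Hence $c\le\E S_i^2\le C$ and $\E S_i^4\le C$, and H\"older's inequality gives $\E|S_i|\ge c$. The number of subcubes is of order $n$, so $n^{-1}\sum_i|S_i|$ has mean at least $c$ and second moment at most $C$. By the Paley--Zygmund inequality, with probability at least $c$,
\begin{align}
\label{eq:gain}
\max_\varepsilon\inner{w_{r,\varepsilon},\zeta}_K\ge c_1r^{\beta+d-a}.
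\end{align}

Let $t$ be the largest admissible scale with $t^{2\beta+d-a}\le c_2r^{\beta+d-a}$, for a small constant $c_2$. Then $t/r\to\infty$ and $t^\beta\asymp n^{-\tau}$. Fix any function $w=w_{t,\varepsilon'}$ at this scale, and let $\cF_n$ consist of $p$ and all the functions $p\pm w+w_{r,\varepsilon}$. Choose the sign for which $\inner{\pm w,\zeta}_K\ge0$. On the event \eqref{eq:gain}, relations \eqref{eq:basic} and \eqref{eq:bump} give
$$\min_{q\in\cF_n}R_n(q)-R_n(p)\le Ct^{2\beta+d-a}-2c_1r^{\beta+d-a}<0,$$
provided that $c_2$ is small enough. Thus $q_n\ne p$, and $\norm{q_n-p}_1\ge ct^\beta-Cr^\beta\ge ct^\beta/2$ for large $n$. Finally, the inequality $\tau<\beta/(2\beta+d)$ rearranges to $a>d/2+\beta$. \qed

\section{Discussion}

For smooth distributions, the suboptimality of ERM can be removed by changing the loss once and for all. The two constraints on the kernel have separate roles in Lemma~\ref{lem:noise}. The condition $a>0$ makes the noise above the scale $h$ comparable to the noise at that scale. The condition $a<\kappa$ does the same for the noise below it. The scale $h$ itself appears only in the analysis.

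Our results are statistical, and they require the members of the model to be uniformly smooth. We do not claim that gradient methods find a passing distribution, although \eqref{eq:pass} tells the user when they have. It is encouraging that the condition $a<d/2-1$ of Theorem~\ref{thm:manifold} is exactly the one under which $\nabla K$ is square integrable on a $d$-dimensional manifold, as Monte Carlo gradient estimates would require. We do not know whether this condition is necessary for the rate. The theorem also leaves out manifolds of dimension one and two, where the Wasserstein rate is essentially parametric, and data that lie only near a manifold.

\end{document}
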